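# Which Switching Networks Can Be Revised with Queries?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone read-once formulas are the series-parallel switching networks. They can be revised with $O(e\log n)$ queries when $e$ of their $n$ variables have been fixed to constants. We ask what happens for other networks. We show that a minor-closed class of networks has a revision algorithm in this deletions-only model if and only if it omits some complete bipartite graph $K_{3,r}$. If it does, as the planar networks do, then $O(r^3e^9\log n)$ queries suffice. Otherwise three faults can force $\Omega(n)$ queries. When arbitrary networks are allowed as hypotheses, every network can be revised with an optimal $O(e\log(2n/e))$ queries. These bounds concern queries only: polynomial-time deletions-only revision of planar networks would imply P = NP.

## 1 INTRODUCTION

An electrician has the wiring diagram of a sealed box of switches that controls a lamp. A few switches have burnt out, and a few are welded shut. He wants to mark up the diagram so that it describes the box again, without trying every switch.

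If the box is wired in series and in parallel, his diagram is a read-once formula. Goldsmith, Sloan, Szörényi and Turán [5] showed that he then needs only $O(\log n)$ queries per fault. Their algorithm repeatedly finds a subformula of about half the size and isolates it by a sensitizing assignment. A grid has no such subformulas. We ask for which wiring diagrams the job can be done at all. The answer is not governed by how tree-like the diagram is: all planar networks can be revised, while some networks of treewidth three cannot.

### 1.1 MODEL OF THEORY REVISION

A *network* is an undirected multigraph $G=(V,E)$ with distinct terminals $s,t$. Its $n$ edges are distinct Boolean variables. We identify an instance with the set $X\subseteq E$ of edges that are on. The network computes the function $f$ with $f(X)=1$ exactly when $X$ contains an $s$–$t$ path. A *network function* is a constant or the function of a network on some of the variables.

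A *revision* $\rho=(C,D)$ fixes the edges in $C$ to 1 and those in a disjoint set $D$ to 0. These edges are *faulty*, and
$$f_\rho(X)=f((X\cup C)\setminus D).$$
The learner knows $G$ and must identify a target $f_\rho$ by membership and equivalence queries [1]. The *revision distance* $e$ is the least number of faulty edges that produces the target. A *revision algorithm* makes a number of queries polynomial in $e$ and $\log n$.

In the *deletions-only* model every hypothesis must itself be some $f_\rho$, with any number of faults. For series-parallel networks this is the model of [5]. We also consider allowing any network function as a hypothesis.

### 1.2 RELATED WORK

Sloan and Turán [16] introduced this model and revised read-once formulas with $O(e\log^2 n)$ queries. They also found a monotone DNF, with heavily repeated variables, that is hard to revise. The $O(e\log n)$ bound and a nearly matching lower bound appear in [5, 6]. We know of no earlier treatment of revision for general networks.

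Raghavan and Schach [14] learn a network from scratch with $O(n^2)$ membership queries. Coullard and Hellerstein [3] learn all binary matroid ports using ear decompositions, which we also use. Group testing on graphs [7] locates failed edges with few tests. There a test reveals whether the edges it uses include a failed one. Here the two kinds of fault can conceal each other.

Our algorithm is the halving scheme of Hegedüs [8] and Hellerstein et al. [9]. Our work lies in proving that its hypotheses are legal. Lemma 2 is the analogue for networks of the constant-size certificates that Chistikov, Fedorova and Voronenko [2] gave for read-once formulas.

### 1.3 DISCUSSION OF OUR RESULTS

| Initial network | Hypotheses | Queries |
|---|---|---|
| any | all networks | $O(e\log(2n/e))$ |
| no $K_{3,r}$ minor | deletions only | $O(r^3e^9\log n)$ |
| maximum degree $\Delta$ | deletions only | $O((e+\Delta)e^2\log n)$ |
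| $K_{3,n/3}$, with $e=3$ | deletions only | at least $n/3-1$ |

The second and fourth lines give our main result, the characterization in Theorem 14. The positive side includes the networks drawn on any fixed surface. We have not tried to optimize the exponent of $e$.

It is conjectured in [5] that a revisable class of monotone formulas never needs more than one factor of $\log n$. Theorem 14 confirms this for minor-closed classes of networks.

The obstruction is simple. Faults may join two vertices through any one of many paths, destroying the path they use. The join is easy to notice and the path is hard to find. A deletions-only hypothesis cannot express the join without guessing the path. Section 4 shows that nothing else can go wrong.

## 2 NOTATION

Edge sets are vectors over $\mathrm{GF}(2)$. The *cycle space* of a graph consists of the edge sets with all degrees even. Its orthogonal complement consists of the *cuts*. It is spanned by the *stars*, the sets of non-loop edges at a vertex.

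A graph is *2-connected* if it has at least two edges, has no isolated vertices, and any two edges lie on a common cycle. An *ear* of a subgraph is a path of new edges that meets the subgraph exactly in its two distinct ends. Two edges are *in series* if every cycle contains both or neither.

We use these standard facts (see [13]) about a 2-connected graph whose cycle space has dimension $k$.

- **(F1)** Every star is a minimal nonempty cut, and $\sum_v(\deg v-2)=2k-2$.
- **(F2)** The cycles through any given edge span the cycle space. The minimal cuts through it span the cuts.
- **(F3)** Every edge outside a 2-connected subgraph lies on an ear of it. Adding an ear preserves 2-connectivity and raises the dimension by one.
- **(F4)** There are at most $3k$ series classes. Contracting all but a nonempty part of each class preserves 2-connectivity, provided two edges remain. Deleting a class $\sigma$ leaves $|\sigma|$ components, called *beads*. Each bead holds exactly two ends of edges of $\sigma$, and every other class lies within one bead.

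The letter $c$ denotes a sufficiently large absolute constant. We write $\mathcal C_e$ for the set of functions $f_\rho$ with at most $e$ faults. For $1\le e\le n$ we have $\log|\mathcal C_e|=O(e\log(2n/e))$.

## 3 REVISING WITH NETWORKS AS HYPOTHESES

### 3.1 DESCRIPTION OF ALGORITHM

Call $F$ an *$\varepsilon$-consensus* of a class $\mathcal C$ if some distribution on $g\in\mathcal C$ satisfies $\Pr[g(X)\ne F(X)]\le\varepsilon$ for every $X$.

**Algorithm 1** REVISEBYCONSENSUS$(\mathcal C,\varepsilon)$, for $\varepsilon<1/2$.

```
W = the class C
while W is nonempty do
    F = the pointwise majority of W
    if on some X more than ε|W| members of W disagree with F then
        ask MQ(X)
    else
        ask EQ(F), and return F if it is correct
        X = the counterexample
    remove from W the functions that are wrong on X
return "Failure"
```

When $e$ is unknown, we ask EQ$(f)$ and then run the algorithm on $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$. This changes our bounds only by a constant factor.

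### 3.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 1** *Algorithm 1 makes $O(1+\varepsilon^{-1}\log|\mathcal C|)$ queries and succeeds if the target is in $\mathcal C$. Each of its hypotheses is an $\varepsilon$-consensus of $\mathcal C$.*

**Proof.** Every query that does not end the run removes at least an $\varepsilon$ fraction of $W$, and the target is never removed. For the last claim, use the uniform distribution on $W$. □

The *port* of a matroid at an element $p$ is the monotone function whose minterms are the sets $Y-p$, where $Y$ is a circuit through $p$. Network functions are the ports of graphic matroids, and the port of a minor is a restriction of the port. A *maxterm* is a minimal set meeting every minterm. We quote three results.

- A nonconstant monotone function is the port of a binary matroid unless some minterm and some maxterm share exactly two variables (Lehman [10], Seymour [15]).
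- A connected matroid is determined by its port at any one element (Lehman [10]).
- A binary matroid that is not graphic has a connected nongraphic minor with at most ten elements (Tutte). If $M'$ is a connected minor of a connected matroid $M$, then any element outside $M'$ can be either deleted or contracted so that the result is connected and has $M'$ as a minor (Brylawski, Seymour). See [13] for both.

**Lemma 2** *Every $2^{-11}$-consensus $F$ of a class of network functions is a network function.*

**Proof.** Suppose not. It suffices to find at most $2^{10}$ instances such that no network function agrees with $F$ on all of them. If $F$ is not monotone, two instances do this.

Suppose a minterm $A$ and a maxterm $K$ meet in $\{x,y\}$. Take the instances $A$, $A-x$, $A-y$ and the complements of $K$, $K-x$, $K-y$. In a network that agrees with $F$ on these, $A$ contains an $s$–$t$ path through $x$ and $y$. Let $S$ be the set of vertices reachable from $s$ without using $K$. Then $t\notin S$, and the edges leaving $S$ lie in $K$ and include $x$ and $y$. The path crosses this cut exactly twice, which is impossible.

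Otherwise $F$ is the port of a connected binary matroid that is not graphic. This matroid has a connected nongraphic minor that contains $p$ and has at most eleven elements. The port of that minor is a restriction of $F$ to at most ten variables, and by Lehman's uniqueness theorem it is not a network function. Network functions are closed under restriction, so the instances of this subcube suffice. □

**Theorem 3** *With networks as hypotheses, any class $\mathcal C$ of network functions can be learned with $O(1+\log|\mathcal C|)$ queries. In particular, every network can be revised with $O(e\log(2n/e))$ queries. For $e\le n/4$ this is optimal in the worst case.*

**Proof.** The upper bounds follow from Lemmas 1 and 2. For the lower bound take $\bigvee_{i\le n/2}x_iy_i$ and fix at most $e$ of the $y_i$ to 1. On instances with every $y_i$ off, we obtain all disjunctions of at most $e$ of the $x_i$. These have VC-dimension $\Omega(e\log(n/e))$ [11]. The number of queries is at least a constant times the VC-dimension, whatever hypotheses are allowed [12]. □

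If a revision operator may also insert an edge or move one of its ends, there are $(n+e)^{O(e)}$ targets over the given variables, and the first statement still applies.

## 4 REVISING IN THE DELETIONS-ONLY MODEL

### 4.1 DESCRIPTION OF ALGORITHM

We run Algorithm 1 on $\mathcal C_e$ with a smaller $\varepsilon$. We must show that an $\varepsilon$-consensus $F$ is itself a revision of $f$. Fix $F$ and a corresponding distribution on revisions $\rho=(C,D)$ with at most $e$ faults. Throughout, $\varepsilon\le 1/(ce^2)$.

We may assume that $F$ is not constant and that every edge of $G$ lies on an $s$–$t$ path. Add to $G$ an auxiliary edge $p=st$. Let $L$ consist of $p$ and the variables on which $F$ depends, and let $Z=E\setminus L$.

By Lemma 2 there is a 2-connected graph $N$ with edge set $L$ such that $N-p$ computes $F$ between the ends of $p$. Let $\mathcal N$ be its cycle space, and let $\mathcal N(H)=\{Y\in\mathcal N:Y\subseteq H\}$.

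The edges of $L$ now belong to two graphs. We call the cycles of $N$ *circuits*. For an edge set $H$, the subgraph $G[H]$, its vertex set $V(H)$, and its set $\partial H$ of odd-degree vertices all refer to $G$.

We will show that $N$ can be obtained from $G[L]$ by identifying a few vertices. We then show that edges of $Z$ can make these identifications, unless $G$ has a $K_{3,r}$ minor. The tests below serve only in this analysis.

#### 4.1.1 Frames and tests

A *frame* is a set $H\subseteq L$ that contains $p$ and is 2-connected in $N$. Its *rank* is $\dim\mathcal N(H)$, and its ears are taken in $N$. A set $T\subseteq H$ is *admissible* if it contains $p$ and another edge, and meets every series class of the frame. A frame of rank $k$ has an admissible set of size $O(k)$.

Given $H$, $T$ and $\rho$, the *classes* are the components of the graph
$$\bigl(V,\ ((H\setminus T)\cup C)\setminus D\bigr).$$
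Let $\Gamma_\rho$ be $G[T]$ with the vertices of each class identified. We say that $\rho$ *passes* $(H,T)$ if no edge of $T$ is faulty and $\Gamma_\rho$ has cycle space $\{Y\cap T:Y\in\mathcal N(H)\}$. In that case $\Gamma_\rho$ is 2-connected, by (F4).

**Lemma 4** *If $T$ is admissible, then $\rho$ passes $(H,T)$ with probability at least $1-|T|^2\varepsilon$. The same holds if $Z$ is added to $H\setminus T$ in the definition of the classes.*

**Proof.** Turn $H\setminus T$ on and $L\setminus H$ off. Turn $Z$ off for the first statement and on for the second. On the remaining variables, $F$ is computed by $N_T-p$, where $N_T$ is the frame with $H\setminus T$ contracted.

By (F2), choose bases for the cycle space and for the cuts of $N_T$, consisting of cycles and minimal cuts through $p$. They have $|T|$ members altogether. For each basis cycle $Y$, at most $|T|$ instances witness that $Y-p$ is a minterm. For each basis cut $K$, at most $|T|$ instances witness that $K-p$ is a maxterm.

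Suppose $f_\rho$ agrees with $F$ on all these instances. Then it depends on every edge of $T-p$. So none of these edges is faulty, and on this subcube $f_\rho$ is computed by $\Gamma_\rho-p$. Each $Y$ is therefore a cycle of $\Gamma_\rho$, and each $K$ is a cut of it. By orthogonality, $\Gamma_\rho$ and $N_T$ have the same cycle space. □

**Lemma 5** *Let $H$ be a frame of rank $k$, and let $\varepsilon\le1/(c(k+e)^2)$. Then $G[H]$ has at most $2e+1$ components, and at most $6k$ of its edges meet vertices of degree three or more.*

**Proof.** Suppose $\sum_v\max(\deg v-2,0)>2k-2$ in $G[H]$. Then the same holds in $G[T]$ for an admissible $T$ of size $O(k)$. Identifying vertices cannot decrease this sum, so a passing $\rho$ contradicts (F1). This proves the second claim.

If there are $2e+1$ components besides that of $p$, put an edge from each into an admissible set. For a passing $\rho$ the graph $\Gamma_\rho$ is connected. So each of these components contains an end of an edge of $C$, which is impossible. □

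#### 4.1.2 The boundary

Let $B_1$ consist of $s$, $t$, and all vertices of all sets $\partial Y$ with $Y\in\mathcal N$. The *boundary* is
$$B=B_1\cup(V(L)\cap V(Z)).$$

**Lemma 6** *(a) Suppose $\rho$ passes $(H,T)$, the vertex $v\in V(H)$ is not in $B_1$, and all edges of $H$ at $v$ are in $T$. Then the class of $v$ contains no other vertex of $V(T)$. This holds for both versions of the classes.*

*(b) $|B|\le4e+2$.*

**Proof.** (a) The edges of $H$ at $v$ meet every member of $\mathcal N(H)$ evenly, so they form a cut of $\Gamma_\rho$. By (F1) they are the whole star of the class of $v$, and $\Gamma_\rho$ has no loops.

(b) Let $v\in B_1\setminus\{s,t\}$. By (F2), $v$ has odd degree in some minterm $P$ of $F$. Consider the instance $P$ and the instances $P-x$ for three edges $x$ of $P$ at $v$, or for the only such edge. If $f_\rho$ agrees with $F$ on these, then an $s$–$t$ path in $P\cup C$ uses all the chosen edges. So the degree is one, and the path's other edge at $v$ is in $C$. Some $\rho$ agrees with $F$ on any $4(2e+1)$ given instances. Hence there are at most $2e$ such vertices $v$.

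Now suppose $U\subseteq B\setminus B_1$ has $2e+1$ vertices. Every edge of $G$ lies on a cycle with $p$, so each $v\in U$ is joined by a path in $Z$ to another vertex of $V(L)$. Let $U'$ consist of $U$ and these partners.

Take a frame $H$ of rank $O(e)$ with $U'\subseteq V(H)$. By Lemma 5, some admissible $T$ of size $O(e)$ contains all edges of $H$ at $U'$. Let $\rho$ pass with $Z$ turned on. By (a), no vertex of $U$ shares its component of $(V,Z\setminus D)$ with another vertex of $U'$. In $(V,Z)$ every vertex of $U$ does. Deleting one edge changes this for at most two vertices, so $|U|\le2e$, a contradiction. □

#### 4.1.3 Skeletons

Let $M\supseteq B$ be a set of vertices. We call $(H,T)$ a *skeleton marking $M$* if $T$ is admissible and contains

- every edge of $H$ at a vertex of $M$ or at a vertex of degree other than two in $G[H]$, and
- at least two edges of each component of $G[H]$ that is a cycle.

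Vertices of degree one lie in $B$. So by Lemma 5, a frame of rank $k$ has such a skeleton with $|T|=O(k+e+|M|)$. We always choose one of this size.

The components of $G[H\setminus T]$ are paths, which we call *wires*. The other vertices of $G[H]$ are *nodes*. Each wire is attached to two distinct edges of $T$, and we call their ends on the wire *inner ends*.

A set $Y\subseteq H$ with $\partial Y\subseteq B$ contains all or none of a wire together with its two attached edges. Hence $Y$ is determined by $Y\cap T$. Also, the two attached edges are in series in $\Gamma_\rho$ whenever $\rho$ passes.

Passing does not imply that the wires are intact. Faults can cut two wires and rejoin them crosswise without changing the function, as in Whitney's twists [17]. We therefore compare $\Gamma_\rho$ with a repaired graph $\Gamma^*_\rho$. This graph is obtained from $G[H]$ by contracting each wire to a vertex and identifying nodes that lie in the same class. Its edge set is also $T$.

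### 4.2 CORRECTNESS AND QUERY COMPLEXITY

Call a frame $H$ *full* if $B\subseteq V(H)$ and any two of its vertices that are connected in $G[L]$ are connected in $G[H]$.

**Lemma 7** *Let $\rho$ pass a skeleton $(H,T)$, where $H$ is full. Then at each vertex of $\Gamma_\rho$, either*

1. *there are just two ends, both inner, and their edges form a cut of $\Gamma_\rho^*$, or*
2. *every inner end belongs to a bridge of $\Gamma_\rho^*$.*

*Moreover, every cut of $\Gamma_\rho$ is a cut of $\Gamma^*_\rho$, and every cycle of $G[H]$ is in $\mathcal N$.*

**Proof.** We first show that $\Gamma^*_\rho$ is connected. Two vertices of $V(H)$ in one class are joined by a path that splits into subpaths in $L$ and subpaths in $Z\cap C$. The ends of a subpath of the second kind lie in $B$ and are identified in $\Gamma^*_\rho$. The ends of a subpath of the first kind are connected in $G[H]$, by fullness. Since $\Gamma_\rho$ is connected, so is $\Gamma_\rho^*$.

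Let $\sigma$ be a series class of $\Gamma_\rho$. Each node belongs to a bead of $\sigma$. So does each wire whose attached edges are outside $\sigma$, by (F4). In $\Gamma^*_\rho$, identify all nodes and wires that belong to the same bead, and delete the edges outside $\sigma$, which have become loops. The result is a connected graph on $\sigma$ with maximum degree at most two. Its cuts are cuts of $\Gamma^*_\rho$.

If this graph is a path, every edge of $\sigma$ is a bridge of $\Gamma^*_\rho$. Suppose it is a cycle, and consider a bead holding an inner end of an edge of $\sigma$. If any node or wire belonged to this bead, the bead would give a vertex of degree at most one. So the bead is a single vertex with just two inner ends, and alternative 1 holds there. This proves the first claim.

Every star of $\Gamma_\rho$ is therefore a cut of $\Gamma^*_\rho$. In case 2 it is a sum of bridges and at most one star of $\Gamma^*_\rho$. Thus the cycle space of $\Gamma^*_\rho$ is contained in that of $\Gamma_\rho$. For a cycle $Q$ of $G[H]$ we get $Q\cap T=Y\cap T$ with $Y\in\mathcal N(H)$, and so $Q=Y$. □

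The next lemma passes from small frames to the whole graph with no accumulation of error.

**Lemma 8** *Every frame of rank $O(e)$ is contained in a full frame of rank $O(e)$. Every cycle of $G[L]$ is in $\mathcal N$. Every frame containing a full frame is full.*

**Proof.** *Step 1: stabilizing the components.* Add ears until the frame contains all vertices of $B$. A further ear may merge components of the frame's subgraph in $G$, or create a component disjoint from the old vertices. As long as some sequence of at most three ears does either at one of its steps, add that sequence.

A created component lies within the new ear, which is part of a circuit, and it avoids $B$. So its degrees are even, and it contains a cycle $Q$ of $G$. Since an ear is a path in $N$, we have $Q\notin\mathcal N$.

If $\rho$ passes a skeleton of a frame containing $Q$, then $Q$ meets $D$. Otherwise $Q\cap T$ would be in the cycle space of $\Gamma_\rho$, giving $Q\in\mathcal N$. The cycles from different creations are disjoint. Until the $(e+1)$st creation there are only $O(e)$ merges, by Lemma 5, so the rank stays $O(e)$ and a passing $\rho$ exists. Hence that creation never occurs, and the process stops at a frame $H$ of rank $O(e)$.

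Let $\mathcal H$ be the family of frames obtained from $H$ by adding at most three ears. For $H'\in\mathcal H$, each component of $G[H']$ contains exactly one component of $G[H]$.

*Step 2: chains.* We claim that any two members of $\mathcal H$ containing a vertex $v$ of $G$ are joined by a sequence of such members in which consecutive ones are nested.

This is clear if $v\in V(H)$. Otherwise each such member contains $H\cup Q$ for an ear $Q$ of $H$ through an edge at $v$. Any two edges at $v$ lie in a common member. So it suffices to join $H\cup Q$ to $H\cup Q'$ when the ears $Q,Q'$ pass through the same edge $x$ at $v$.

Work in $N$. Let $P$ be the maximal common subpath containing $x$, and write $Q=Q_1PQ_2$. From each end of $P$ that is not on the frame $H$, follow $Q'$ until it next meets $H\cup Q$. Call these paths $R_1,R_2$. Adding them to $H\cup Q$ gives a member of $\mathcal H$.

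If $R_1$ exists and does not end on $Q_2$, reroute $Q_1$ along $R_1$, continuing on $Q_1$ if $R_1$ ends there. Failing that, do the symmetric thing with $R_2$ if possible. In the remaining case $R_1$ ends on $Q_2$ and $R_2$ ends on $Q_1$. Then extend $R_1PR_2$ by the outer parts of $Q_2$ and $Q_1$. In every case this member contains an ear of $H$ that shares a longer subpath around $x$ with $Q'$. The claim follows by induction.

*Step 3: gluing.* Label $v\in V(L)$ by the component of $G[H]$ to which it is connected in $G[H']$, for any $H'\in\mathcal H$ containing $v$. By Step 2 the label does not depend on $H'$. Every edge of $L$ lies in some $H'$, so its ends have equal labels. Thus $H$ and all members of $\mathcal H$ are full. By Lemma 7, all cycles of each $G[H']$ are in $\mathcal N$.

Fix a root in each component of $G[H]$. Let $\pi(v)$ be the coset modulo $\mathcal N$ of a path from a root to $v$ in $G[H']$. This does not depend on the path, and by Step 2 it does not depend on $H'$. Every edge $x=uv$ of $L$ satisfies
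$$\pi(u)+\pi(v)=\{x\}+\mathcal N.$$
Summing around a cycle of $G[L]$ shows that the cycle is in $\mathcal N$.

In particular, no ear added to a frame containing $B$ can create a component. This gives the last assertion. □

**Lemma 9** *There are a full frame $H_0$ of rank $O(e)$ and a set $M_0$ of size $O(e)$, with $B\subseteq M_0\subseteq V(H_0)$, having the following property. If a path in $G[L]$ joins distinct $b,b'\in B$ and has no internal vertex in $M_0$, then either it is a single edge of $H_0$, or $b$ and $b'$ lie on a common cycle of $G[H_0]$.*

**Proof.** Take a minimal forest of $G[L]$ that connects the vertices of $B$ within each component. Its branch vertices and $B$ divide it into $O(e)$ paths. Let $M_0$ consist of these vertices and, for each path, one internal vertex that separates its ends in $G[L]$, if there is one. If some third vertex separates $b$ from $b'$ in their component, then a vertex of $M_0$ does. So only pairs $b,b'$ in a common block of $G[L]$ need attention. If that block is a single edge, every full frame contains it.

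In each 2-connected block with $j\ge2$ vertices of $B$, choose a 2-connected subgraph containing them, using one cycle and at most $j-2$ ears. Let $J$ be the union of these subgraphs. The cycle space of $G[J]$ has dimension at most $|B|$, and it is the kernel of $\partial$ on $\mathcal N(J)$. So $\dim\mathcal N(J)\le2|B|$. By Lemma 8, $J$ is a union of circuits. After adding $p$ to $J$, it therefore forms $O(e)$ blocks in $N$.

We merge these blocks one step at a time. Let $J_1$ be one of them and $J_2=J\setminus J_1$. Choose a circuit $Y$ meeting both, with $Y\setminus J$ minimal. Write $Y\setminus J$ as a disjoint union of circuits $Y_i\setminus J$ of $N/J$, where the $Y_i$ are circuits of $N$.

Suppose there is more than one. Then no $Y_i$ meets both $J_1$ and $J_2$. Since $Y+\sum_iY_i\in\mathcal N(J_1)\oplus\mathcal N(J_2)$, the circuit $Y$ splits into two disjoint nonempty members of $\mathcal N$, which is impossible. So $Y\setminus J$ is a single circuit of $N/J$. Adding it raises the dimension by one and lowers the number of blocks.

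Thus $J$ lies in a frame of rank $O(e)$. Add ears to reach $M_0$, and apply Lemma 8. □

Call a skeleton *rich* if its frame contains $H_0$ and it marks $M_0$. Fix a rich skeleton $(H_0,T_0)$.

**Lemma 10** *Let $\rho$ pass a rich skeleton $(H,T)$.*

*(a) The class of a vertex of $B$ contains no vertex of $V(T)\setminus B$.*

*(b) $\Gamma_\rho$ and $\Gamma^*_\rho$ have the same cycle space.*

*(c) Identifying the vertices of $B$ that share a class turns $G[L]$ into a graph with cycle space $\mathcal N$.*

**Proof.** We first show that $\Gamma^*_\rho$ has no bridge. Suppose $x$ is one, and let $S\subseteq V(H)$ be the vertices on one side of it. Then $x$ is the only edge of $H$ leaving $S$. For a circuit $Y\subseteq H$ through $x$, the number $|\partial Y\cap S|$ is odd.

Group the vertices of $\Gamma_\rho$ into the smallest *clusters* for which the two inner ends of each wire lie in one cluster. The set $Y\cap T$ has an even number of ends in each cluster, and its inner ends come in pairs. So each cluster contains an even number of vertices of $\partial Y\subseteq B$. Hence some cluster contains vertices of $B$ both inside and outside $S$.

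These are joined by a path in $(H\setminus T)\cup C$ that runs through the classes and wires of the cluster. By Lemma 6(a), the path contains no node outside $B$. Take a subpath from $b\in B\cap S$ to $b'\in B\setminus S$ with no internal vertex in $B$. It lies wholly in $Z$ or wholly in $L$.

If it lies in $Z$, then it lies in $C$, so $b$ and $b'$ are identified in $\Gamma^*_\rho$. If it lies in $L$, then Lemma 9 applies. The subpath is not an edge of $H_0$, because such an edge would be in $T$. So $b$ and $b'$ lie on a cycle of $G[H]$. Either conclusion contradicts the choice of $S$.

By Lemma 7, then, no inner end shares a class with a node. With Lemma 6(a) this gives (a). Each star of $\Gamma^*_\rho$ is now a star of $\Gamma_\rho$ or a pair of edges in series there. So the two graphs have the same cuts, which gives (b).

For (c), both spaces consist of sets $Y\subseteq L$ with $\partial Y\subseteq B$. They agree on subsets of $H$ by (b), and both contain the cycle space of $G[L]$ by Lemma 8. Since $H$ is full, any such $Y$ has $\partial Y=\partial Y'$ for some $Y'\subseteq H$. So the spaces are equal. □

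It remains to make these identifications without sacrificing edges of $L$. Let $\rho$ pass $(H_0,T_0)$. A *shunt* of $\rho$ is a path in $G[L]$ that joins two distinct vertices of $B$, has no internal vertex in $B$, and has all its edges in $((H_0\setminus T_0)\cup C)\setminus D$. Its first and last edges lie in $C$.

If $\rho$ has no shunt, then vertices of $B$ share a class exactly when they are connected in $C\cap Z$. Lemma 10(c) then gives
$$F=f_{(C\cap Z,\ Z\setminus C)}.\tag{1}$$

**Lemma 11** *Let $\varepsilon\le1/(cr^3e^8)$. If every $\rho$ that passes $(H_0,T_0)$ has a shunt, then $G-p$ has a $K_{3,r}$ minor.*

**Proof.** Choose a shunt $\Pi_\rho$ for each passing $\rho$. With probability at least $1/|B|^2$, the revision passes and its shunt joins one particular pair $b,b'$. Condition on this event. Lemma 4 then holds with $\varepsilon'=|B|^2\varepsilon$ in place of $\varepsilon$. Put $R=B\setminus\{b,b'\}$ and $m=r|B|$.

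By Lemma 10(c), we may take $N$ to be $G[L]$ with some vertices of $B$ identified, including $b$ with $b'$. Since $N$ is 2-connected, each $\Pi_\rho$ has an internal vertex. For the same reason, the distance $d(\rho)$ from its interior to $R$ in $G[L]-\{b,b'\}$ is finite.

*Step 1: shunts are spread out.* We claim:

(∗) If $\rho$ also passes a rich skeleton $(H,T)$, then $\Pi_\rho$ lies in the class of $b$ for that skeleton and has no internal vertex in $V(T)$.

Follow $\Pi_\rho$ from $b$ to the next vertex of $V(T)$. The first edge is in $C$, so no edge traversed is in $T$. The vertex reached is therefore in the class of $b$, and by Lemma 10(a) it is $b'$. This proves (∗).

Any $v\in V(L)\setminus B$ is a node of some rich skeleton with $|T|=O(e)$. Hence $\Pr[v\in\Pi_\rho]=O(e^2\varepsilon')$.

Say that $\rho'$ *damages* a shunt if one of its faulty edges meets the interior of that shunt. For independent $\rho,\rho'$, the probability that $\rho'$ damages $\Pi_\rho$ is $O(e^3\varepsilon')$. Call $\rho$ *fragile* if a random $\rho'$ damages $\Pi_\rho$ with probability above $1/(4m^2)$. By Markov's inequality,
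$$\Pr[\rho\text{ is fragile}]=O(m^2e^3\varepsilon')<1/(4m).$$

*Step 2: choosing shunts.* Order the revisions by nonincreasing $d$. Divide them into $m$ consecutive layers of probability $1/m$ each, splitting atoms if necessary. We will choose a non-fragile $\rho_j$ from layer $j$, and we write $\Pi_j$ for its shunt.

The invariant is that the chosen shunts have disjoint interiors and each has an *escape*. An escape is a path in $G[L]$ from the interior of the shunt to $R$, with no internal vertex in $B$, that meets the chosen shunts only in its first vertex.

Suppose $\Pi_1,\dots,\Pi_j$ have been chosen. We build a frame $H\supseteq H_0$ of rank $O(me)$ that contains these shunts and an escape for each. First add an ear through each of their at most $je$ edges outside $H_0$. Delete the vertices of the shunts from $G[H]$ and call what remains the *remainder*. Each of its components meets $R$ or is adjacent to a shunt, so by Lemma 5 there are $O(me)$ of them.

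Suppose a component that misses $R$ can be joined to another component by a path in $G[L]$ avoiding the shunts. Add a shortest such path. It is an ear, since its first vertex is outside $B$. Repeat this as long as possible. Finally, add the initial part of each escape, up to its next vertex on the frame. This uses $O(me)$ ears in all, and each shunt now has an escape inside $H$.

Take a rich skeleton $(H,T)$ with $|T|=O(me)$. A random $\rho$ fails it with probability $O(m^2e^2\varepsilon')<1/(4m)$. It damages a chosen shunt with probability at most $1/(4m)$. So layer $j+1$ contains a non-fragile $\rho=\rho_{j+1}$ that passes and damages none of $\Pi_1,\dots,\Pi_j$.

*Step 3: the new shunt.* An internal vertex of an old shunt is a node outside $B$ or lies on an undamaged wire. By Lemma 10(a) it is not in the class of $b$. By (∗), the interior of $\Pi_{j+1}$ is therefore disjoint from the old shunts.

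A shortest path from the interior of $\Pi_{j+1}$ to $R$ in $G[L]-\{b,b'\}$ is an escape. Indeed, its later vertices are at distance less than $d(\rho_{j+1})\le d(\rho_i)$ from $R$, so they lie on no $\Pi_i$.

*Step 4: repairing old escapes.* The new shunt may cross an old escape. We show that the faults of $\rho$ supply a detour.

Let $J=T\cap(\Pi_1\cup\dots\cup\Pi_j)$. It is a connected subgraph of both $\Gamma_\rho$ and $\Gamma^*_\rho$. In each graph, its vertices include the images of all vertices of the old shunts.

When a connected subgraph $J$ of a 2-connected graph $\Gamma$ is contracted, only the new vertex can be a cut vertex. So two distinct edges outside $J$ lie on a common cycle of $\Gamma/J$ exactly when both meet one component of $\Gamma$ minus the vertices of $J$. This relation depends only on the cycle space. By Lemma 10(b), it is the same in $\Gamma_\rho$ and $\Gamma^*_\rho$.

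An escape consisting of one edge needs no repair. Otherwise, let $x$ and $y$ be the first and last edges of an escape inside $H$. Both are in $T$, since $x$ starts at a vertex of degree at least three and $y$ ends in $B$. They are related in $\Gamma^*_\rho$, hence in $\Gamma_\rho$.

Expanding classes, we get a walk in $G$ that starts with $x$ and ends in $R$, and whose internal vertices lie in classes that are not vertices of $J$. These classes avoid the old shunts. They also differ from the class of $b$, which contains $\Pi_{j+1}$. Stop the walk at its first vertex of $B$, which lies in $R$. Up to that point it stays in $L$, since $Z$ meets $V(L)$ only in $B$. It therefore contains the required escape.

*Step 5: the minor.* Of the final $m$ escapes, some $r$ end at the same vertex of $R$. Their union, without their first vertices, is connected. This set, $\{b\}$ and $\{b'\}$ are each adjacent to the interiors of the $r$ shunts. All these sets are disjoint, and $p$ is not used. □

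**Theorem 12** *In the deletions-only model, a network with no $K_{3,r}$ minor can be revised with $O(r^3e^9\log n)$ queries. A network of maximum degree $\Delta$ can be revised with $O((e+\Delta)e^2\log n)$ queries.*

**Proof.** For the first claim take $\varepsilon=1/(cr^3e^8)$. By Lemma 11, some passing $\rho$ has no shunt.

For the second take $\varepsilon=1/(ce(e+\Delta))$. An edge of $L$ is faulty with probability at most $2\varepsilon$, because two instances show that $F$ depends on it. So some passing $\rho$ has no fault among the at most $\Delta|B|$ edges of $L-p$ at $B$, and hence has no shunt.

In both cases (1) shows that every $\varepsilon$-consensus is a legal hypothesis. Lemma 1 gives the bounds. □

## 5 NETWORKS THAT ARE HARD TO REVISE

**Lemma 13** *Deletions-only revision of $K_{3,m}$, with both terminals on the side of size three, requires at least $m-1$ queries, even if the target is known to have three faults.*

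**Proof.** Let the sides be $\{s,w,t\}$ and $\{v_1,\dots,v_m\}$, with edges $x_i=sv_i$, $y_i=wv_i$ and $z_i=tv_i$. Fixing $x_i=y_i=1$ and $z_i=0$ joins $w$ to $s$ and gives the target
$$g_i=\bigvee_{j\ne i}(x_j\vee y_j)z_j.$$
Let $F=\bigvee_j(x_j\vee y_j)z_j$. This function depends on all the variables, and it differs from $f$ on $\{y_1,z_1\}$. So it is not a revision of $f$.

An adversary can therefore answer every query according to $F$, giving a counterexample to each hypothesis. On any instance, at most one $g_i$ differs from $F$. After $m-2$ queries, at least two targets remain. □

**Theorem 14** *Let $\mathcal G$ be a minor-closed class of graphs, and consider the networks on its members, with arbitrary terminals. They have a revision algorithm in the deletions-only model if and only if $\mathcal G$ omits some $K_{3,r}$. In that case $O(e^9\log n)$ queries suffice. Otherwise $\Omega(n)$ queries are needed already for $e=3$.*

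**Proof.** Combine Theorem 12 and Lemma 13. □

Algorithm 1 examines all of $\mathcal C_e$. Unlike the read-once algorithm of [5], it cannot be replaced by an efficient one unless P = NP.

**Proposition 15** *Unless P = NP, no algorithm revises planar networks in time polynomial in $n$ while presenting its hypotheses as pairs $(C,D)$.*

**Proof.** Hamiltonicity of planar cubic graphs is NP-complete [4]. Replace each vertex of such a graph by a triangle, and select one edge in each triangle. A cycle can pass through a triangle only once. It can include the selected edge whichever two corners it uses. So the original graph is Hamiltonian exactly when some cycle contains all the selected edges.

Delete one selected edge and make its ends the terminals. Let $A$ be the set of the other selected edges, and let $g$ be their conjunction. Then $g$ is a revision of this planar network exactly when some $s$–$t$ path contains $A$.

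We can answer queries about $g$ in polynomial time. Indeed, a monotone hypothesis equals $g$ exactly when it accepts $A$ and rejects $E-x$ for each $x\in A$. Run the supposed algorithm against $g$ for its time bound. It proposes $g$ exactly when the original graph is Hamiltonian. □
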